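# A Kesten–Stigum Threshold for Conditional Validity in Network-Assisted Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lunde, Levina and Zhu showed that conformal prediction on a network is asymptotically valid given a node's latent network covariates, provided these can be estimated uniformly well. We determine how sparse the network can be, for sparse graphon models with i.i.d. nodes and a response that has a conditional density. At bounded average degree, suppose a procedure is asymptotically valid given the latent position for each finite-rank graphon bounded away from zero and infinity. Then at every such model with a positive response density, its sets are arbitrarily long with probability bounded away from zero. At any constant average degree of at least one, this remains true if we condition only on embedding coordinates with signal-to-noise ratio above some $\kappa<1$. It fails at $\kappa=1$, where a recalibrated split conformal method attains at least nominal conditional coverage in the limit for every bounded graphon. If the average degree diverges, however slowly, a split conformal interval fitted by exhaustive search converges to the oracle interval for every integrable graphon.

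## 1 Introduction

A node's position in a network often helps to predict its attributes, and it may also affect how predictable they are. A prediction set with correct coverage on average can then be unreliable for a whole region of the network. The difficulty in correcting this is that positions are latent, and a sparse graph reveals little about any one of them.

Lunde, Levina and Zhu (2023), henceforth LLZ, established the marginal validity of conformal prediction with network covariates. They also studied the stronger property

$$P(Y_n\in\widehat C_n\mid X_n,Z_n)=1-\alpha+o_P(1).\tag{1}$$

Here $n$ is the test node, $X_n$ is its observed covariate, and $Z_n$ is a latent network covariate such as its spectral embedding. Their Theorem 3 proves (1) for kernel regression when $(X,Z)$ has a density bounded above and below on a rectangle and $\max_i\|\hat Z_i-Z_i\|$ vanishes fast enough. The second condition typically needs degrees of order at least $\log n$, since sparser graphs have isolated nodes. Their simulations led them to doubt that (1) is a realistic goal on very sparse graphs.

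Our main contribution is a lower bound for all procedures at bounded average degree. We show that any positive finite-rank model can be given extra embedding coordinates that conceal a subpopulation with a prescribed response distribution. The data cannot rule out this subpopulation, even as $n\to\infty$. Consequently, a procedure that is conditionally valid throughout this class must produce arbitrarily long sets, even when the graph is Erdős–Rényi and the response is independent Gaussian noise.

Our second contribution is to show that the bound is sharp in two directions. At constant degree and for bounded graphons, at least nominal coverage is attainable given all embedding coordinates above the Kesten–Stigum threshold, and this cutoff cannot be lowered by any constant factor. When the graph is sparse but the degree diverges, (1) is attainable given the entire latent position, assuming only that the response has a conditional density.

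Section 2 reviews earlier work. Section 3 gives the model and a calibration algorithm, and Section 4 states the results. Section 5 works out two examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Related Work

### 2.1 Conditional Coverage

Finite-sample conditional coverage forces uninformative sets (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021; Tibshirani et al., 2026). We take from these works the idea of hiding a subpopulation with a different response law. For observed covariates, the alternatives that hide it must change with $n$, and asymptotic validity at each fixed distribution remains possible (Lei and Wasserman, 2014; Chernozhukov et al., 2021). Our alternatives are fixed, so our bound excludes this asymptotic guarantee too.

Gibbs et al. (2025) control coverage errors weighted by functions of observed covariates. Shen and Yu (2026) extend this approach to structured data, including networks, with weights that depend on observed statistics. Lunde et al. (2026) prove asymptotic conditional validity for dyadic responses under consistency assumptions. We know of no earlier sparsity threshold for coverage given a latent position.

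### 2.2 Learning from Sparse Graphs

The threshold of Kesten and Stigum (1966) governs detection in the symmetric two-block model (Massoulié, 2014; Mossel et al., 2015), and Gulikers et al. (2018) extend the negative side to degree-corrected models. Our Lemma 1 is a version of the second-moment calculation of Mossel et al.

Above the threshold, Stephan and Massoulié (2022) analyze non-backtracking eigenvectors. Abbe et al. (2023) estimate the corresponding part of a graphon with constant expected degree and simple eigenvalues. Our calibration step adapts their use of weighted stars on held-out edges to estimate moments of eigenfunctions. We also use self-avoiding paths as in Massoulié (2014), and we test nonnegativity against squared polynomials as in Lasserre (2011).

For denser graphs, Tang et al. (2013) prove universal consistency of vertex classification with universal kernels. Diverging degree suffices for local averaging in geometric models (Gjorgjevski et al., 2024) and for estimating integrable graphons (Borgs et al., 2021). The search over subsets of a small sample in our Theorem 3 follows Goldreich et al. (1998).

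## 3 Problem Setup and a Calibration Algorithm

### 3.1 The Sparse Graphon Model

We use Setting 1 of LLZ. The triples $(Y_i,X_i,\xi_i)\in\mathbb R\times\mathbb R^d\times[0,1]$, $1\le i\le n$, are i.i.d. with law $\Pi$, and $\xi_i$ is uniform. Given the triples, the edges are independent with

$$P(A_{ij}=1\mid\text{triples})=\rho_nw(\xi_i,\xi_j)\wedge1,\qquad i<j,$$

where $w\ge0$ is symmetric and $\iint w=1$. Any atomless standard probability space may replace $[0,1]$, since it can be recoded as $[0,1]$.

We assume throughout that $Y$ has a conditional Lebesgue density $f(y\mid x,\xi)$. A *model* is a pair $(\Pi,w)$ that does not depend on $n$. Let $\mathcal P$ be the class of models in which $w$ has finite rank and is bounded away from zero and infinity.

A *procedure* maps $A$, $X_1,\dots,X_n$ and $Y_1,\dots,Y_{n-1}$ measurably to a set $\widehat C_n\subseteq\mathbb R$. It may be randomized and may use $\rho_n$. The *length* $|\widehat C_n|$ is its Lebesgue measure. The level $\alpha\in(0,1)$ is fixed.

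### 3.2 Latent Network Covariates

Suppose that $w$ is bounded and $\rho_n=\lambda/n$, so that the average degree tends to $\lambda$. The operator $Tg=\int w(\cdot,v)g(v)\,dv$ has nonzero eigenvalues $\mu_1\ge|\mu_2|\ge\cdots$, with $\mu_1\ge1$, and bounded orthonormal eigenfunctions $\phi_r$. The signal-to-noise ratio of coordinate $r$ is $\lambda\mu_r^2/\mu_1$, and the Kesten–Stigum threshold is the value $1$. For $\kappa\ge0$, define the truncated embedding

$$Z_i^\kappa=\big(|\mu_r|^{1/2}\phi_r(\xi_i):\ \lambda\mu_r^2/\mu_1>\kappa\big).$$

Thus $Z_i^0$ is the generalized random dot product position of Example 2 in LLZ. Up to null sets, it carries the same information as the function $w(\xi_i,\cdot)\in L^1$. For general $w$ and $\rho_n$, we take this function as the definition of $Z_i^0$.

A procedure is **$\kappa$-valid** at a model if

$$P(Y_n\in\widehat C_n\mid X_n,Z_n^\kappa)\ge1-\alpha-o_P(1).\tag{2}$$

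This is the one-sided version of (1), and it becomes weaker as $\kappa$ increases. Validity on a class means validity at each member, with no uniformity required.

### 3.3 Split Conformal Prediction with Latent Calibration

The algorithm below raises the conformal threshold when it finds evidence of undercoverage in some latent region. Put

$$L=\log n,\qquad k=\lfloor\log L\rfloor,\qquad m=\lfloor n/L\rfloor,\qquad\eta=L^{-1/2}.$$

Let $\mathcal D_2$ consist of $m$ labeled nodes and $\mathcal D_1$ of the other labeled nodes. For $u\in\mathbb R^{\mathcal D_1}$, write $\|u\|_n^2=n^{-1}\sum_ju_j^2$ and $Wu=\rho_n\sum_jw(\cdot,\xi_j)u_j$.

**Proposition 1.** *Let $\rho_n=\lambda/n$ and let $w$ be bounded. From the subgraph on $\mathcal D_1$ alone, one can construct a set $\mathcal U\subset\mathbb R^{\mathcal D_1}$ of at most $(2k^2+1)^k$ vectors with the following property. For every eigenfunction $\phi$ whose eigenvalue satisfies $\lambda\mu^2>\mu_1$, there is a choice of $u\in\mathcal U$, depending only on the triples and edges within $\mathcal D_1$, such that*

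$$\|u\|_n=O_P(1),\qquad\|Wu-\phi\|_{L^2}=o_P(1).\tag{3}$$

*The construction takes polynomial time with probability tending to one.*

Fix a measurable score $s(y,x,\mathcal N)\in[0,\infty)$, where $\mathcal N$ is a finite multiset of response–covariate pairs. An example is $|y-g(x,\mathcal N)|$, where $g$ may use the degree and neighborhood averages.

Also fix an enumeration of all *tests* $(t,I,p)$. Here $t\ge0$ is rational, $I\subset\mathbb R^d$ is a half-open box with rational corners, and $p$ is the square of a rational polynomial in finitely many variables. A test is *active* if it is among the first $k$ and if the degree, the number of variables and the sum of absolute coefficients of $p$ are all at most $k$.

**Algorithm 1.**

1. Construct $\mathcal U$.
2. Independently color each edge between $\mathcal D_2\cup\{n\}$ and $\mathcal D_1$. Each color $1,\dots,k$ has probability $1/L$, and color $0$ has the remaining probability.
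3. Let $\mathcal N_i$ collect $(Y_j,X_j)$ over the color-$0$ neighbors of $i$, and let $S_i=s(Y_i,X_i,\mathcal N_i)$. Let $\hat q$ be the $\lceil(1-\alpha)(m+1)\rceil$th smallest of $(S_i)_{i\in\mathcal D_2}$.
4. For $u\in\mathcal U$ and $1\le l\le k$, let $V_{il}(u)$ be $L$ times the sum of $u_j$ over the color-$l$ neighbors of $i$, clipped to $[-L^2,L^2]$.
5. For each active test with $p=p(v_1,\dots,v_r)$ and each $\mathbf u=(u^1,\dots,u^r)\in\mathcal U^r$, form $\hat p_i$ by replacing every monomial $v_{a_1}\cdots v_{a_e}$ with $V_{i1}(u^{a_1})\cdots V_{ie}(u^{a_e})$. Compute
$$\Delta=\frac1m\sum_{i\in\mathcal D_2}\big(\mathbf 1(S_i\le t)-(1-\alpha)+\eta\big)\mathbf 1(X_i\in I)\,\hat p_i,$$
and *reject* $t$ if $\Delta<-\eta$.
6. Let $\hat t$ be the maximum of $\hat q$ and all rejected values. Return $\widehat C_n=\{y:s(y,X_n,\mathcal N_n)\le\hat t\}$.

Our procedures return $\mathbb R$ whenever $n$ is too small for their definitions to make sense.

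## 4 Main Results: Limits of Conditional Validity on Sparse Networks

### 4.1 Impossibility Below the Threshold

For a model in $\mathcal P$ and $0\le\tau<1$, let

$$\gamma(\tau)=\sum_{j\ge3}\frac{\tau^j}{2j}\sum_r\Big(\frac{\mu_r}{\mu_1}\Big)^j.$$

This function is nonnegative, finite and continuous. Let $\mathrm{kl}(p,q)$ be the Kullback–Leibler divergence between Bernoulli laws with means $p$ and $q$.

**Theorem 1 (Lower Bound at Bounded Degree).** *Let $\rho_n=\lambda/n$ and $0\le\kappa<\min(1,\lambda)$. Suppose that $\widehat C_n$ is $\kappa$-valid on $\mathcal P$. Fix any model in $\mathcal P$, and let $c\in(0,1-\alpha]$ solve $\mathrm{kl}(1-\alpha,c)=\gamma(\kappa)$. Under this model, the following hold.*

*(a) Let $f'(y\mid x,\xi)$ be any conditional density that vanishes wherever $f$ does, and let $Y'$ be a fresh draw from $f'(\cdot\mid X_n,\xi_n)$. Then*
$$\liminf_nP(Y'\in\widehat C_n)\ge c.$$

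*(b) If $f>0$ everywhere, then for every $B<\infty$,*
$$\liminf_nP(|\widehat C_n|>B)\ge c.$$

*For $\kappa=0$ we have $c=1-\alpha$, and the conclusions hold for arbitrary $\rho_n$ along any subsequence on which $n\rho_n$ is bounded.*

**Remark 1.** The conclusion holds at every model in the class, so no procedure can recognize the easy cases and shorten its sets there. Part (a) also constrains bounded responses. If $f$ is positive on $[0,1]$, it gives $\liminf_nE|\widehat C_n|\ge c$.

The proof attaches to each node a symmetric variable $z\in[-1,1]$ and replaces $w$ by

$$w^*\big((\xi,z),(\xi',z')\big)=w(\xi,\xi')(1+\theta zz').\tag{4}$$

The response depends on $z$ only through $|z|$. The embedding determines $z$, so coverage is required given $|z|$. However, every effect of $|z|$ on the graph is multiplied by a random sign. Averaging over the signs removes these effects from all trees, and below the threshold the cycles carry only a bounded amount of information.

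### 4.2 Validity Above the Threshold

Draw $(Y,X,\xi)\sim\Pi$. Given this triple, let $\mathcal N$ be the $(y',x')$-projection of a Poisson process with intensity $\lambda w(\xi,\xi')\Pi(dy',dx',d\xi')$. The limiting score is $S=s(Y,X,\mathcal N)$. Define

$$t_\kappa=\inf\{t\ge0:P(S\le t\mid X,Z^\kappa)\ge1-\alpha\ \text{a.s.}\},$$

with $\inf\emptyset=\infty$. This is the smallest constant threshold that is $\kappa$-valid for the score, and $t_1\le t_0$.

**Theorem 2 (Conditional Validity at Constant Degree).** *Let $\rho_n=\lambda/n$, let $w$ be bounded, and let $s$ be a fixed score for which $S$ has a continuous distribution. Then Algorithm 1 has the following properties.*

*(a) $P(Y_n\in\widehat C_n)\ge1-\alpha$ for every $n$.*

*(b) It is $1$-valid.*

*(c) $P(\hat t>t)\to1$ for every $t<t_1$, and $P(\hat t\le t)\to1$ for every finite $t\ge t_0$ with $P(S\le t)>1-\alpha$.*

**Remark 2.** Continuity holds for every score $|y-g(x,\mathcal N)|$. If all nonzero eigenvalues are above the threshold and the distribution function of $S$ is strictly increasing on $[0,\infty)$, then $\hat t\to t_0$ in probability. The algorithm thus finds the best constant threshold, although a positive fraction of the nodes are isolated.

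**Remark 3.** The proof uses only that the conditioning variables are finitely many bounded functions of $\xi$ satisfying (3). Suppose $E\|X\|^2<\infty$, and add to $\mathcal U$ the all-ones vector and the $d$ covariate vectors. By the law of large numbers, these satisfy (3) with limits $\lambda E[w(\cdot,\xi')]$ and $\lambda E[w(\cdot,\xi')X']$. For every $\lambda>0$, one may therefore also condition on the expected degree and the population neighborhood average, which are Examples 1 and 3 of LLZ.

### 4.3 Diverging Degree

Let $F(y\mid X,Z^0)$ be the conditional distribution function of $Y$. The oracle interval at level $a$ is

$$C^a=\{y:\ a/2\le F(y\mid X_n,Z_n^0)\le1-a/2\}.$$

**Theorem 3 (Oracle Intervals at Diverging Degree).** *Suppose that $\rho_n\to0$ and $n\rho_n\to\infty$. There is a split conformal interval, depending on $\rho_n$ but not on the model, with the following properties at every model. It has marginal coverage at least $1-\alpha$ for every $n$. For every $0<\epsilon<\min(\alpha,1-\alpha)$,*

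$$P\big(C^{\alpha+\epsilon}\subseteq\widehat C_n\subseteq C^{\alpha-\epsilon}\big)\to1.$$

*In particular, (1) holds with $Z_n=Z_n^0$.*

The three theorems combine to give two exact thresholds.

**Corollary 1.** *Fix a model in $\mathcal P$ whose conditional densities $f(\cdot\mid x,\xi)$ are positive and form a tight family. Call a procedure informative if $|\widehat C_n|=O_P(1)$ at this model.*

*(a) If $\rho_n=\lambda/n$ with $\lambda\ge1$, an informative procedure that is $\kappa$-valid on $\mathcal P$ exists if and only if $\kappa\ge1$.*

*(b) If $\rho_n\to0$, an informative procedure that is $0$-valid on $\mathcal P$ exists if and only if $n\rho_n\to\infty$.*

## 5 Examples

### 5.1 Pure Noise

Take $w\equiv1$ and $\lambda>1$. Let $X\sim\mathrm{Uniform}[0,1]^d$, $Y\sim N(0,1)$ and $\xi$ be independent, and set $\alpha=0.1$.

Algorithm 1 with $s=|y|$ is $1$-valid on $\mathcal P$, and at this model it converges to the ideal interval, approximately $[-1.645,1.645]$. For $\kappa<1$, we have $\gamma(\kappa)=\frac12\{-\log(1-\kappa)-\kappa-\kappa^2/2\}$. At $\kappa=1/2$ this gives $c>0.8$. Every $1/2$-valid procedure on $\mathcal P$ therefore eventually exceeds any fixed length more than 80% of the time.

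The alternatives responsible are regular. They are rank-two random dot product graphs with positions $(1,\sqrt\theta z)$, and $(X,z)$ has a density bounded above and below on a rectangle. The conditional density of $Y$ is smooth. These models meet all the distributional assumptions of Theorem 3 in LLZ with $Z=z$, and validity on them alone forces the conclusion.

### 5.2 Three Communities

A related obstruction appears for discrete positions. In the same model, let $H=\{y:|y|>\Phi^{-1}(5/6)\}$, where $\Phi$ is the standard normal distribution function. Set $z=0$ if $Y\in H$, and otherwise let $z$ be an independent uniform sign. Then (4) is a block model with three equally likely communities.

Suppose a procedure has asymptotic coverage at least $1-\alpha$ within each community for every $\theta\in(0,1)$. Apply Lemma 1 of the Appendix to the event $\{z_n=0\}$ and let $\theta\downarrow0$. Under pure noise, this gives

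$$\liminf_nP(Y_n\in\widehat C_n\mid Y_n\in H)\ge1-\alpha.$$

If the procedure converges there to an interval $[-t,t]$, then $t\ge\Phi^{-1}(1-\alpha/6)\approx2.13$. This is the limit of ordinary conformal prediction at level $\alpha/3$, which ignores the network.

## 6 Discussion

In the sense of Corollary 1, diverging degree is necessary and sufficient for informative coverage given the whole latent position. At constant degree, the Kesten–Stigum threshold is the exact spectral cutoff for what may be conditioned on. The lower bound concerns procedures that are valid across a class, and it leaves room for methods that assume a particular response model.

The positive results establish sharpness and are not tuned for practice. Theorem 2 gives one-sided coverage for a fixed score, and its efficiency statement compares only constant thresholds. Theorem 3 uses an exhaustive search, and it does not show that the kernel method of LLZ succeeds without their assumptions. We have not determined convergence rates or the shortest possible valid sets above the threshold.

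## Appendix

Throughout, $C$ denotes a constant that may depend on the model and on $\lambda$, and $n$ is large.

**Lemma 1.** *Let $w$ be the graphon of a model in $\mathcal P$. Suppose that $n\rho_n\le\lambda$, $0<\theta<1$ and $\tau:=\lambda\theta^2\mu_1<1$. Let $(Y_i,X_i,\xi_i,z_i)$ be i.i.d., where $z\in[-1,1]$ is independent of $\xi$ and is symmetric about zero given $(Y,X,\xi)$. Generate the graph from (4) under $P^*$ and from $w$ under $Q$. Let $\mathcal B$ be an event of positive probability determined by $|z_n|$. Then the conditional laws of $(A,(Y_i,X_i)_{i\le n})$ satisfy*

$$\mathrm{KL}\big(P^*(\cdot\mid\mathcal B)\,\|\,Q(\cdot\mid\mathcal B)\big)\le\gamma(\tau)+o(1).$$

*Proof.* Condition on $\mathcal V=(Y_i,X_i,\xi_i,|z_i|)_{i\le n}$, which has the same law under both measures. Then $z_i=\varepsilon_i|z_i|$ for independent uniform signs $\varepsilon_i$. With $p_{ij}=\rho_nw(\xi_i,\xi_j)$, the conditional likelihood ratio of $A$ is

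$$R=E_\varepsilon\prod_{i<j}\Big(1+\theta\varepsilon_i\varepsilon_j|z_iz_j|\frac{A_{ij}-p_{ij}}{1-p_{ij}}\Big).$$

Expand the product over edge sets. Only edge sets with all degrees even survive the average over signs, and distinct edge sets give orthogonal terms under $Q$. Put $J_{ij}=\theta^2p_{ij}/(1-\rho_n\|w\|_\infty)$. Every even edge set is a union of edge-disjoint cycles, so

$$E_Q[R^2\mid\mathcal V]\le\sum_{H\text{ even}}\prod_{e\in H}J_e\le\prod_{\text{cycles }K}\Big(1+\prod_{e\in K}J_e\Big)\le e^\Gamma,\qquad\Gamma=\sum_{\text{cycles }K}\prod_{e\in K}J_e.$$

By Jensen's inequality, the conditional divergence is at most $\log E_Q[R^2\mid\mathcal V]\le\Gamma$.

There are at most $n^j/(2j)$ cycles of length $j$. The product of $w$ around such a cycle has mean $\operatorname{tr}T^j=\sum_r\mu_r^j$. Therefore

$$E\Gamma\le\gamma\Big(\frac{\tau}{1-\rho_n\|w\|_\infty}\Big)=\gamma(\tau)+o(1).$$

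The event $\mathcal B$ is determined by $\mathcal V$. It is independent of $\Gamma$, which depends only on the $\xi_i$. The chain rule and the data-processing inequality complete the proof. ∎

### Proof of Theorem 1

**Reduction.** For part (a), we may assume that $f'\le Kf$ for some constant $K$. Indeed,

$$f'_K=\min(f',Kf)+f\int(f'-Kf)_+\,dy$$

is a conditional density bounded by $(K+1)f$. Replacing $f'$ by $f'_K$ changes $P(Y'\in\widehat C_n)$ by at most $E\int|f'_K-f'|\,dy$. This bound does not depend on $n$ and tends to zero as $K\to\infty$.

**The alternative model.** Fix $\tau$ with $\kappa<\tau<\min(1,\lambda)$, and set $\theta=\sqrt{\tau/(\lambda\mu_1)}<1$. Let $z$ be independent of $(X,\xi)$, with a smooth, positive, even density on $[-1,1]$. Put enough of its mass near $\pm1$ that $v=Ez^2$ satisfies $\tau v^2>\kappa$.

Choose a smooth even function $b:[-1,1]\to[0,1]$ that equals $1$ near zero and has $\bar b=Eb(z)<1/K$. Give $Y$ the conditional density

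$$f^*(y\mid x,\xi,z)=b(z)f'(y\mid x,\xi)+(1-b(z))\frac{f(y\mid x,\xi)-\bar bf'(y\mid x,\xi)}{1-\bar b}.$$

This is nonnegative, integrates to one, and averages over $z$ to $f$. It is even in $z$, so $z$ is symmetric given $(Y,X,\xi)$. With latent variable $(\xi,z)$ and graphon (4), we obtain a model in $\mathcal P$ that does not depend on $n$.

**The embedding determines $z$.** The nonzero eigenvalues of $w^*$ are $\mu_r$ and $\theta v\mu_r$, with eigenfunctions $\phi_r(\xi)$ and $z\phi_r(\xi)/\sqrt v$. The largest is still $\mu_1$. Since $w$ is bounded away from zero, we may take $\phi_1>0$.

The coordinates $\phi_1$ and $z\phi_1$ have signal-to-noise ratios $\lambda\mu_1>\kappa$ and $\tau v^2>\kappa$. Both are therefore functions of $Z^\kappa$ in the alternative model, and so is their quotient $z$.

**Change of measure.** The event $\mathcal B=\{b(z_n)=1\}$ has a fixed positive probability and is determined by $Z_n^\kappa$. Validity at the alternative model and bounded convergence give

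$$p_n:=P^*(Y_n\in\widehat C_n\mid\mathcal B)\ge1-\alpha-o(1).$$

Under $Q(\cdot\mid\mathcal B)$, the observed data have their original law, and $Y_n$ is a fresh draw from $f'(\cdot\mid X_n,\xi_n)$. Hence

$$q_n:=Q(Y_n\in\widehat C_n\mid\mathcal B)=P(Y'\in\widehat C_n),$$

which does not depend on $\tau$. Lemma 1 and data processing give $\mathrm{kl}(p_n,q_n)\le\gamma(\tau)+o(1)$.

Let $q=\liminf q_n$. If $q<1-\alpha$, then lower semicontinuity and monotonicity of $\mathrm{kl}$ give $\mathrm{kl}(1-\alpha,q)\le\gamma(\tau)$. Letting $\tau\downarrow\kappa$ shows that $q\ge c$. This proves (a).

**Length.** For (b), take $f'$ to be a smooth, compactly supported density that does not depend on $(x,\xi)$ and is bounded by $\epsilon$. Then

$$P(Y'\in\widehat C_n)\le P(|\widehat C_n|>B)+\epsilon B.$$

Apply (a) and let $\epsilon\downarrow0$.

When $\kappa=0$, the conditioning variable does not involve $\lambda$, and the proof uses only $n\rho_n\le\lambda$. This gives the last assertion. ∎

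### Proof of Proposition 1

**Construction.** Split $\mathcal D_1$ into a set $\mathcal S$ of $\sigma=\lceil nL^{-10}\rceil$ nodes, a set $\mathcal H$ of $m$ nodes, and a remainder $\mathcal R$ of $N=n(1-O(1/L))$ nodes. Vectors indexed by $\mathcal R$ are extended by zero. Put $\ell=k^2$ and $\delta=\sigma/n$.

For $j\in\mathcal R$ and $h\in\mathcal S$, let $M_{jh}$ count the self-avoiding paths of length $\ell$ from $j$ to $h$ whose vertices other than $h$ lie in $\mathcal R$. Let the columns of $U^0$ be an orthonormal basis for the range of $M$. Obtain $U$ by setting to zero each row of $U^0$ with squared norm above $L^{-5}$. At most $\sigma L^5=o(n)$ rows are changed, and $\|U\|\le1$.

Write $U_j$ for the $j$th row, viewed as a column vector, and define

$$H_i=\Big(\sum_{j\in\mathcal R}A_{ij}U_j\Big)\Big(\sum_{j\in\mathcal R}A_{ij}U_j\Big)^{\!\top},\qquad H_i'=\sum_{j\in\mathcal R}A_{ij}U_jU_j^\top,\qquad\hat G=\frac nm\sum_{i\in\mathcal H}(H_i-H_i').$$

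Let $e_1,\dots,e_k$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\hat G$, taking all of them if there are fewer than $k$. Set

$$\mathcal U=\Big\{\sqrt n\,U\textstyle\sum_lc_le_l:\ c_l\in k^{-1}\mathbb Z\cap[-k,k]\Big\}.$$

A given node has degree above $L$ with probability at most $(C/L)^L=n^{-\omega(1)}$. With probability tending to one, there are thus at most $nL^\ell=n^{1+o(1)}$ paths to enumerate, and the construction takes polynomial time.

**Step 1: the range of $M$ contains a vector satisfying (3).** Let $\beta=\mu_1/(\lambda\mu^2)<1$. Define $u_j^0=D^{-1}\sum_hM_{jh}\phi(\xi_h)$, where

$$D=\sigma N(N-1)\cdots(N-\ell+1)(\rho_n\mu)^{\ell+1}=(1+o(1))\,\delta(\lambda\mu)^{\ell+1}.$$

Integrating along each path with $T\phi=\mu\phi$ gives $E[Wu^0(\xi)]=\phi(\xi)$ for fixed $\xi$.

Classify pairs of potential paths according to which of their vertices coincide. There are at most $(\ell+2)^{\ell+1}$ patterns. This number, $C^\ell$ and $D^{-2}$ are all at most $n^{o(1)}$.

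In the variance of $Wu^0(\xi)$, vertex-disjoint paths contribute nothing. An intersecting pair has a connected union with $v$ vertices and $e$ edges, where $v-1\le e\le2\ell$. Its covariance is at most $D^{-2}C^\ell n^{-e-2}$ in absolute value, and each pattern contains at most $n^v$ pairs. Thus $E\|Wu^0-\phi\|_{L^2}^2\le n^{-1+o(1)}$.

In $E(u_j^0)^2$, both paths start at $j$. If their union contains a cycle, then $e\ge v$. Each such pattern has at most $n^{v-1}$ pairs, and each pair contributes at most $D^{-2}C^\ell n^{-e}$. The total from these pairs is at most $n^{-1+o(1)}$.

Otherwise, the paths share their first $t$ edges and are disjoint afterwards. There are at most $\delta^2n^{2\ell-t}$ such pairs for $t<\ell$, and at most $\delta n^\ell$ for $t=\ell$. Each contributes

$$D^{-2}\rho_n^{2\ell-t}\mu^{2(\ell-t)}\langle1,T^t\phi^2\rangle,\qquad\text{where }0\le\langle1,T^t\phi^2\rangle\le C\mu_1^t.$$

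It follows that

$$E(u_j^0)^2\le C\sum_{t<\ell}\beta^t+C\beta^\ell/\delta+o(1)=O(1),$$

because $\ell\sim(\log L)^2$ and $\log(1/\delta)\le10\log L$. Hence $u^0$ satisfies (3).

Write $u^0=\sqrt n\,U^0a$, so that $\|a\|=\|u^0\|_n=O_P(1)$. Define the linear map $\Lambda=\sqrt n\,WU$ into $L^2$. By Cauchy–Schwarz, deleting $o(n)$ coordinates of $u^0$ changes $Wu^0$ by $o(1)\|u^0\|_n$ in supremum norm. Therefore $\|\Lambda a-\phi\|_{L^2}=o_P(1)$.

**Step 2: $\hat G$ estimates $\Lambda^*\Lambda$.** Note first that $\operatorname{tr}\Lambda^*\Lambda\le n^2\rho_n^2\|w\|_\infty^2\le C$.

Condition on the triples and edges within $\mathcal R\cup\mathcal S$. The pairs $(H_i,H_i')$ are then i.i.d. Writing $w_j=w(\cdot,\xi_j)$, we have

$$E\hat G=n\rho_n^2\sum_{j\ne j'}\langle w_j,w_{j'}\rangle U_jU_{j'}^\top=\Lambda^*\Lambda+O(1/n)$$

in operator norm. Also $\|EH_i'\|\le C/n$, and hence $\|EH_i\|\le C/n$.

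Replace $H_i$ and $H_i'$ by zero if $i$ has more than $L$ neighbors in $\mathcal R$. This changes their means by $n^{-\omega(1)}$ and changes $\hat G$ with probability $o(1)$. The truncated matrices are positive semidefinite with norm at most $L^{-3}$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $B_i$ are independent, centered, symmetric matrices of dimension at most $n$, with $\|B_i\|\le R$ and $\|\sum EB_i^2\|\le V$, then

$$P\Big(\Big\|\sum B_i\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).$$

Apply it to each centered, truncated family, with $R=L^{-3}$, $V=CmR/n\le CL^{-4}$ and $x=\epsilon m/n$. The bound is $2n\exp(-c_\epsilon L^2)\to0$. Thus $\|\hat G-\Lambda^*\Lambda\|=o_P(1)$.

**Step 3: projection and rounding.** By the trace bound and Weyl's inequality, all eigenvalues of $\hat G$ after the $k$th are at most $C/k+o_P(1)$. The component $a^\perp$ of $a$ orthogonal to $e_1,\dots,e_k$ therefore satisfies

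$$\|\Lambda a^\perp\|_{L^2}^2\le(C/k+o_P(1))\|a\|^2=o_P(1).$$

With probability tending to one, the coordinates of $a-a^\perp$ lie in $[-k,k]$. Rounding them to the grid moves this vector by at most $k^{-1/2}$. Since $\|\Lambda\|\le C$ and $\|U\|\le1$, the resulting member of $\mathcal U$ satisfies (3). ∎

### Proof of Theorem 2

Let $\mathcal F$ be generated by the triples and edges within $\mathcal D_1$. Given $\mathcal F$, the nodes of $\mathcal D_2\cup\{n\}$, together with their colored edges to $\mathcal D_1$, are i.i.d. Since $\hat t\ge\hat q$, the usual rank argument proves (a).

**Step 1: the score distribution.** Let $F_n(t)=P(S_n\le t\mid Y_n,X_n,\xi_n,\mathcal F)$. Let $F_\infty(t)$ be $P(S\le t\mid Y,X,\xi)$ evaluated at the same triple.

We use Le Cam's Poisson coupling. Independent Bernoulli variables with means $p_j$ can be coupled to independent Poisson variables with the same means, with failure probability at most $\sum_jp_j^2$.

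Given only the triple of node $n$, each $j\in\mathcal D_1$ independently contributes at most one point to $\mathcal N_n$. The resulting intensity is the limiting intensity multiplied by $(1-k/L)|\mathcal D_1|/n=1-O(k/L)$. So $\mathcal N_n$ and $\mathcal N$ are within $Ck/L$ in total variation, uniformly in the triple.

Changing one training triple changes $F_n(t)$ by at most $C/n$. By the Efron–Stein inequality,

$$F_n(t)=F_\infty(t)+r_1(t)+r_2(t),\qquad|r_1(t)|\le Ck/L\le\eta,\qquad Er_2(t)^2\le C/n.\tag{5}$$

**Step 2: the test statistics.** The summands of $\Delta$ are bounded by $2kL^{2k}=n^{o(1)}$. There are at most $k|\mathcal U|^k=n^{o(1)}$ statistics. By Chebyshev's inequality and a union bound, all are within $n^{-1/4}$ of their means given $\mathcal F$, with probability tending to one.

To compute these means, condition also on the triple of node $n$. Couple its edges to Poisson counts, at a cost of $C/n$ in total variation. In the Poisson version, the color classes are independent, and classes $1,\dots,k$ are identically distributed. Let $v_u(\xi_n)$ be the mean of $V_{n1}(u)$ in that version. Then the mean of $\hat p_n$ is exactly $p(v_{u^1},\dots,v_{u^r})$. Hence, uniformly over the statistics,

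$$E[\Delta\mid\mathcal F]=E\Big[\big(F_n(t)-(1-\alpha)+\eta\big)\mathbf 1(X_n\in I)\,p\big(v_{u^1}(\xi_n),\dots,v_{u^r}(\xi_n)\big)\,\Big|\,\mathcal F\Big]+O(n^{-1+o(1)}).\tag{6}$$

Before clipping, the Poisson version of $V_{n1}(u)$ has mean $Wu(\xi_n)$. Its absolute mean is at most $C\|u\|_n$, and its second moment is at most $CL\|u\|_n^2$. Therefore

$$\|v_u\|_\infty\le C\|u\|_n,\qquad\|v_u-Wu\|_\infty\le C\|u\|_n^2/L.\tag{7}$$

**Step 3: no $t\ge t_0$ is rejected.** The function $v_u(\xi_n)$ depends on $\xi_n$ only through $(w(\xi_n,\xi_j))_{j\in\mathcal D_1}$. Given $\mathcal F$, the weight $\mathbf 1(X_n\in I)p(\cdots)$ in (6) is thus almost surely a nonnegative function of $(X_n,Z_n^0)$. It is bounded by $n^{o(1)}$.

For $t\ge t_0$, we have $E[F_\infty(t)\mid X_n,Z_n^0]\ge1-\alpha$. Since $r_1(t)+\eta\ge0$, equations (5) and (6) give

$$E[\Delta\mid\mathcal F]\ge-n^{o(1)}E\big[|r_2(t)|\,\big|\,\mathcal F\big]-n^{-1+o(1)}.$$

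By Markov's inequality, the right side exceeds $-n^{-1/4}$ for all of the at most $k$ active values of $t$, with probability tending to one. Since $2n^{-1/4}<\eta$, the probability of rejecting any $t\ge t_0$ tends to zero.

**Step 4: every fixed rational $t\in[0,t_1)$ is rejected.** Let $\boldsymbol\phi=(\phi_1,\dots,\phi_r)$ list the eigenfunctions above the threshold. There are finitely many, since $\sum\mu_r^2<\infty$.

By the definition of $t_1$, the conditional mean of $F_\infty(t)-(1-\alpha)$ given $(X_n,\boldsymbol\phi(\xi_n))$ is negative with positive probability. A finite signed measure that is nonnegative on all half-open rational boxes is nonnegative. So some such box $I\times J$ satisfies

$$E\big[(F_\infty(t)-(1-\alpha))\mathbf 1(X_n\in I)\mathbf 1(\boldsymbol\phi(\xi_n)\in J)\big]<0.$$

Because $\boldsymbol\phi$ is bounded, rational polynomials approximate $\mathbf 1_J$ in $L^2$ of its law. Their squares approximate $\mathbf 1_J$ in $L^1$. The inequality therefore persists with $\mathbf 1_J$ replaced by a fixed squared polynomial $p$. If $r=0$, take $p=1$.

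The test $(t,I,p)$ is active for all large $n$. Choose $u^1,\dots,u^r$ from Proposition 1. By (3) and (7), $\|v_{u^a}-\phi_a\|_{L^2}=o_P(1)$ and $\|v_{u^a}\|_\infty=O_P(1)$. Polynomials are Lipschitz on bounded sets, so (5) and (6) show that this statistic converges in probability to a negative constant. Hence $t$ is rejected with probability tending to one.

**Step 5: conclusion.** Step 4 proves the first claim of (c). By (5), the empirical distribution function of the calibration scores at $t$ converges in probability to $P(S\le t)$. If this exceeds $1-\alpha$, then $P(\hat q\le t)\to1$. Together with Step 3, this proves the second claim.

For (b), fix $t<t_1$. By (5) and (c),

$$\limsup_nE\big(1-\alpha-P(S_n\le\hat t\mid X_n,Z_n^1)\big)_+\le E\big(1-\alpha-P(S\le t\mid X,Z^1)\big)_+.$$

As $t\uparrow t_1$, the right side tends to zero. This follows from $P(S=t_1)=0$ when $t_1$ is finite, and from $S<\infty$ otherwise. ∎

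### Proof of Theorem 3

**Construction.** Put $\lambda_n=n\rho_n$, and in this proof let $k=\lfloor\lambda_n^{1/4}\rfloor$. Reserve a set $\mathcal S$ of $\sigma=\lceil n\lambda_n^{-1/2}\rceil$ labeled nodes. Split the other labeled nodes evenly into training and calibration folds. For $J\subseteq\mathcal S$, define

$$h_i(J)=(\sigma\rho_n)^{-1}\sum_{j\in J}A_{ij}.$$

Enumerate the functions

$$G(y\mid x,h_1,\dots,h_r)=\sum_{l=1}^b\psi_l(x,h_1,\dots,h_r)\mathbf 1(y\ge y_l).$$

Here $r,b\ge1$ and the $y_l$ are rational. For each $(r,b)$, the map $\psi$ ranges over a countable set of continuous maps into the probability simplex that is dense for locally uniform convergence.

A *candidate* consists of one of the first $k$ functions $G$, subject to $r\le k$, and subsets $J_1,\dots,J_r$ of $\mathcal S$. It assigns to node $i$ the distribution function $G_i(y)=G(y\mid X_i,h_i(J_1),\dots,h_i(J_r))$. Select the candidate that minimizes the training average of

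$$\int\big(\mathbf 1(Y_i\le y)-G_i(y)\big)^2\,d\Phi(y),$$

and call its distribution functions $\hat F_i$. Apply split conformal prediction with the score $|\hat F_i(y)-1/2|$ of Chernozhukov et al. (2021). The output is an interval. It is marginally valid because the calibration and test scores are exchangeable.

**Estimation error.** Condition on the latent positions in $\mathcal S$. The other nodes, with their edges to $\mathcal S$, are then i.i.d. These edges are independent of $Y_i$ given $(X_i,Z_i^0)$. Writing $F_i=F(\cdot\mid X_i,Z_i^0)$, the risk of a candidate is therefore a constant plus

$$\mathcal E=E\Big[\int(G_i-F_i)^2\,d\Phi\,\Big|\,(\xi_j)_{j\in\mathcal S}\Big].$$

There are at most $k2^{k\sigma}=e^{o(n)}$ candidates, and the loss lies in $[0,1]$. By Hoeffding's inequality and a union bound, the selected candidate has $\mathcal E\le\min\mathcal E+o_P(1)$.

**Approximation error.** The variables $\zeta_I=\int_Iw(\xi_i,v)\,dv$, for dyadic intervals $I$, generate $\sigma(Z_i^0)$. For each $\epsilon>0$, there are intervals $I_1,\dots,I_r$ and an enumerated $G$ such that

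$$E\int\big(G(y\mid X_i,\zeta_{I_1},\dots,\zeta_{I_r})-F_i(y)\big)^2\,d\Phi(y)<\epsilon.$$

To see this, round $Y$ to a variable $\tilde Y$ on a finite rational grid with $E|\Phi(Y)-\Phi(\tilde Y)|$ small. By martingale convergence, the conditional probabilities of $\tilde Y$ are close in $L^2$ to functions of $X_i$ and finitely many $\zeta_I$. These functions can in turn be approximated in $L^2$ by the maps $\psi$.

Now take $J_I=\{j\in\mathcal S:\xi_j\in I\}$. Given $\xi_i$, the variable $h_i(J_I)$ has mean $\int_I\min\{w(\xi_i,v),1/\rho_n\}\,dv$, which tends to $\zeta_I$. Its variance is at most $\zeta_I/(\sigma\rho_n)$, which tends to zero. So $h_i(J_I)\to\zeta_I$ in probability.

Continuity of $\psi$ and bounded convergence give $\limsup E\min\mathcal E\le\epsilon$. Since $\epsilon$ was arbitrary, $E\int(\hat F_i-F_i)^2\,d\Phi\to0$ for every calibration or test node.

**Calibration.** If distribution functions converge in $L^2(\Phi)$ to a continuous distribution function, they converge uniformly, by monotonicity and Pólya's theorem. The random function $F_i$ is continuous, and its law does not depend on $n$. Hence $E\|\hat F_i-F_i\|_\infty\to0$.

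The calibration scores are therefore within $o_P(1)$, on average, of the variables $|F_i(Y_i)-1/2|$. These are i.i.d. uniform on $[0,1/2]$, so the conformal quantile converges in probability to $(1-\alpha)/2$. Together with $\|\hat F_n-F_n\|_\infty=o_P(1)$, this gives the two inclusions. Finally, $P(Y_n\in C^a\mid X_n,Z_n^0)=1-a$, and letting $\epsilon\downarrow0$ gives (1). ∎

### Proof of Corollary 1

Necessity in both parts follows from Theorem 1(b). For part (b) of the corollary, apply it along a subsequence on which $n\rho_n$ is bounded.

For sufficiency in (a), use Theorem 2 with $s=|y|$. Tightness gives $t_0<\infty$, so $\hat t=O_P(1)$, and $1$-validity implies $\kappa$-validity for $\kappa\ge1$. For sufficiency in (b), use Theorem 3 and note that $|C^{\alpha-\epsilon}|$ is finite, with a law that does not depend on $n$. ∎
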